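# Complete Pareto Fronts of Minimal Length Maximal Capacity Paths in Õ(m√n) Expected Time for Integer Lengths and I.I.D. Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical way to describe all Pareto optimal paths for the criteria of length and capacity is to run Dijkstra's algorithm once for each point of the Pareto front. In sparse networks this takes quadratic time. Under the $k$-Cycle hypothesis, no polynomial improvement is possible there in the worst case.

We show that random capacities remove this barrier for every digraph and every choice of positive integer lengths. For a network with $n$ vertices and $m$ edges, our Monte Carlo algorithm builds an exact description of all Pareto optimal paths from the source to all other vertices. Its expected time is $\tilde O(m\sqrt n)$ for independent identically distributed capacities. It is $\tilde O(m\sqrt{\phi m})$ for independent capacities with densities at most $\phi$ on $[0,1]$. Here $\tilde O$ hides factors polylogarithmic in $m$ and in the largest length.

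The first bound is optimal up to such factors for any algorithm that lists the changes of the shortest paths subnetwork, as ours does. Under the $k$-Cycle hypothesis, even the objective values for a single target require expected time $m^{4/3-o(1)}$ with uniformly random capacities.

**Keywords:** biobjective shortest path problem, Pareto front, bottleneck objective, smoothed analysis, incremental shortest paths

## 1 Introduction

A route in a network is often judged by its total length and by the capacity of its narrowest edge. The two criteria usually conflict, so one asks for the Pareto optimal paths, which cannot be improved in one criterion without loss in the other.

The problem goes back to Hansen [1] and Martins [2]. It is solved by repeatedly computing a shortest path and deleting the edges of small capacity. Laskov and Marinov [3] use this scheme to describe *all* Pareto optimal paths between two vertices. If these paths take $K$ different pairs of values, their algorithm returns one digraph per pair in time $O(K(m+n\log n))$. For unit lengths, Shinn and Takaoka [4] treat all targets in time $O(mn)$.

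Inserting the edges in order of decreasing capacity turns the task into an incremental shortest path problem. Approximate distances can be maintained in almost linear time [5]. For exact distances, the classical methods are recomputation and the Even–Shiloach tree [6], which costs $O(mn)$ for unit lengths. Probst Gutenberg, Vassilevska Williams and Wein [7] showed that total time $m^{2-o(1)}$ is necessary under the $k$-Cycle hypothesis. Their argument applies to the Pareto front as well (see Section 3.4). A similar bound for dense networks [8] rested on a weighted clique hypothesis that has since been refuted [9]. We know of no refutation of the $k$-Cycle hypothesis.

The usual explanation for the practical success of Pareto front algorithms is that fronts are small. Smoothed analysis supports this by perturbing the linear objective [10]. For the present problem, small fronts do not give a subquadratic algorithm. Even with uniformly random capacities, a front can have $\Omega(n/\log n)$ points in expectation, and the bound of [3] is then nearly $mn$. Probabilistic results on dynamic graphs concern other settings, such as complete graphs with random lengths [11], or connectivity and subgraph counting under random edge flips [12].

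Our goal is to compute large fronts at much less than one shortest path computation per point. The digraph and the positive integer lengths are arbitrary, and only the capacities are random. The main result, Theorem 2, is a Monte Carlo algorithm that describes the fronts of all targets, including all ties. Its expected time is $\tilde O(m\sqrt n)$ for independent identically distributed (i.i.d.) capacities. It is $\tilde O(m\sqrt{\phi m})$ for independent capacities with densities at most $\phi$ on $[0,1]$.

For i.i.d. capacities and polynomially bounded lengths, this replaces $mn$ by about $n^{3/2}$ in sparse networks and $n^{5/2}$ in dense ones. To our knowledge, no truly subquadratic exact algorithm for the front was known for general sparse networks in this model, even for one target and unit lengths. The algorithm works online, so it also maintains exact distances under insertions in uniformly random order.

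The proof has two parts.

1. With i.i.d. capacities, the *difference* of two distances crosses any fixed value only $\tilde O(\sqrt n)$ times in expectation, although each distance may change almost $n$ times. We adapt the argument of O'Donnell and Servedio [13] for monotone functions computed by decision trees. Our function is not monotone. The new observation is that a backward Dijkstra search, lazy as in Spira [14], knows the sign of an edge's effect before it inspects the edge.
2. We give an incremental algorithm that pays only for *relative* changes of reduced lengths. It uses the pivots of parametric shortest path algorithms [15]. Lazily refreshed estimates are familiar from flow algorithms [16], and sampling in proportion to an increment is familiar from distributed counting [17]. We apply these ideas to the cuts of a shortest path tree.

Section 2 introduces the notation, the main problem and two helper problems. Section 3 solves them and proves the lower bounds. Section 4 concludes.

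## 2 Problem formulation

### 2.1 Basic notations and definitions

Let $N=(V,E,f,g)$ be a directed network with $V=\{1,\dots,n\}$ and $m\ge2$ edges. Each edge has a length $f(e)\in\{1,\dots,F\}$ and a real capacity $g(e)$. The source is vertex 1. We assume that it reaches every vertex, so $n\le m+1$. Capacities are only compared with each other. The symbol $\tilde O$ hides powers of $\log(mF)$.

The length and the capacity of a path $\alpha$ are
$$x(\alpha)=\sum_{e\in\alpha}f(e),\qquad y(\alpha)=\min_{e\in\alpha}g(e).$$

**Definition 1** Let $v\neq1$. A $(1,v)$-path $\alpha$ is *Pareto optimal* if no $(1,v)$-path $\beta$ has $x(\beta)\le x(\alpha)$ and $y(\beta)\ge y(\alpha)$ with at least one strict inequality. Pareto optimal paths with the same pair $(x,y)$ form an *equivalence class*. The number of classes is $K_v$.

The digraph and the lengths are fixed before the capacities are drawn.

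**Definition 2** In the *i.i.d. model*, the capacities are independent and have an arbitrary common distribution, possibly discrete. In the *$\phi$-smooth model*, they are independent, and each has its own density on $[0,1]$, bounded by $\phi$. We put
$$R=\begin{cases}\sqrt n\,\ln(2+m/n)&\text{in the i.i.d. model},\\ \sqrt{\phi m\ln(2m)}&\text{in the }\phi\text{-smooth model}.\end{cases}$$

Sort the edges as $e_1,\dots,e_m$ by nonincreasing capacity, breaking ties uniformly at random. In both models this order can be generated by independent *arrival times* $\tau_e\in[0,1]$. In the i.i.d. model the order is uniformly random, so we take uniform arrival times. In the smooth model we take $\tau_e=1-g(e)$.

At *stage* $k$, the network $N_k$ has the edges $e_1,\dots,e_k$. Let $\delta_k(v)$ be the distance from 1 to $v$ in $N_k$.

**Definition 3** An edge $(u,v)$ of $N_k$ is *tight* if $\delta_k(u)+f(u,v)=\delta_k(v)<\infty$. The tight edges form the *shortest paths subnetwork* $\widehat N_k$.

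Let $c_1>c_2>\cdots$ be the distinct capacities. Let $k_j$ be the number of edges of capacity at least $c_j$, and put $k_0=0$. The following standard fact underlies [1–3].

**Lemma 1** *The classes of $v$ correspond to the indices $j$ with $\delta_{k_j}(v)<\delta_{k_{j-1}}(v)$. The class of such an index consists of all $(1,v)$-paths of $\widehat N_{k_j}$ and has the values $(\delta_{k_j}(v),c_j)$.*

*Proof* A path of capacity $c_j$ is Pareto optimal exactly when $N_{k_j}$ has no shorter path and $N_{k_{j-1}}$ has no path of the same or smaller length. If the stated inequality holds, no shortest $(1,v)$-path of $N_{k_j}$ lies in $N_{k_{j-1}}$, so each has capacity $c_j$. Finally, a path from 1 is shortest exactly when all its edges are tight. □

### 2.2 The complete Pareto front problem

**Definition 4** A *complete description* of $N$ has two parts:

1. The *change list*, which gives for each $k$ the edges that belong to exactly one of $\widehat N_{k-1}$ and $\widehat N_k$.
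2. A data structure that, given $k$ and $v$, returns $\delta_k(v)$ in time $\tilde O(1)$ and lists the edges of $\widehat N_k$ entering $v$ in time $\tilde O(1)$ each.

By Lemma 1, binary searches in a complete description find the values of all classes of $v$ in time $\tilde O(K_v)$. Backtracking from $v$ lists the paths of any class in time $\tilde O(1)$ per output edge. It meets no dead end, because $\widehat N_k$ is acyclic and every vertex other than 1 at finite distance has an entering tight edge.

**Example 1** The example network of [3] has the following edges, written as (tail, head, length, capacity):
$$(1,2,2,4),\ (1,3,5,3),\ (2,3,3,5),\ (2,4,6,4),\ (2,5,5,3),\ (3,4,3,6),\ (3,5,1,1),\ (4,5,1,7).$$
At capacity 4 the tight edges are $(1,2),(2,3),(2,4),(3,4),(4,5)$. At capacity 3, the edges $(1,3)$ and $(2,5)$ enter and $(4,5)$ leaves. At capacity 1, the edge $(3,5)$ replaces $(2,5)$. The classes of vertex 5 have the values $(9,4)$, $(7,3)$ and $(6,1)$.

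**Problem 1 (Complete Pareto fronts)** Compute a complete description of $N$.

We reduce it to two helper problems.

**Problem 2 (Crossings)** Bound the number of stages at which the difference of two distances crosses a given value.

**Problem 3 (Incremental shortest paths)** Maintain a shortest path tree at a cost controlled by such crossings.

## 3 The proposed shortest path algorithms

To keep distances finite, we add a *permanent* edge $(1,v)$ for each $v\ne1$, present from stage 0. The resulting *extended network* has $M=m+n-1$ edges. Parallel edges are regarded as distinct.

In Sections 3.1 and 3.2, its edges have fixed positive lengths $w$, and $d_k(v)$ is the distance from 1 to $v$ at stage $k$. Section 3.3 specifies $w$.

### 3.1 Crossings of distance differences

Fix distinct vertices $a,b$ and a real number $\theta$. Stage $k$ is a *crossing* if exactly one of $d_{k-1}(a)-d_{k-1}(b)$ and $d_k(a)-d_k(b)$ exceeds $\theta$.

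There are finitely many differences of two subset sums of the lengths. By increasing $\theta$ slightly, we may assume that it is none of them. This changes no crossing.

First consider a static configuration $\omega\in\{0,1\}^E$. The permanent edges and the edges with $\omega_e=1$ are present. The *value* of a path ending at $a$ is its length. The value of a path ending at $b$ is its length plus $\theta$.

A path of least value from $z$ is *optimal for $z$*. By the choice of $\theta$, all optimal paths for $z$ have the same endpoint. Put $\sigma_\omega(z)=+1$ if this endpoint is $a$, and $\sigma_\omega(z)=-1$ if it is $b$. Thus $\sigma_\omega(1)=-1$ exactly when $d(a)-d(b)>\theta$.

Algorithm 1 computes these signs. It is used only in the analysis.

**Algorithm 1** Backward search with lazy inspection

```
1: queue ← {(0, a, +1, none), (θ, b, −1, none)}
2: while the queue is not empty do
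3:     remove (key, z, sign, e) of least key, breaking ties by a fixed rule
4:     if z is settled then continue
5:     if e ∈ E then inspect ω_e, and continue if ω_e = 0
6:     settle z with this key and sign
7:     for each edge e' = (u, z) of the extended network do
8:         add (key + w(e'), u, sign, e') to the queue
```

This is Dijkstra's algorithm on the reversed edges, with absent edges discarded as they leave the queue. Hence each vertex $z$ that reaches $a$ or $b$ is settled with its optimal value and the sign $\sigma_\omega(z)$.

An edge $e\in E$ is *pivotal* if flipping $\omega_e$ changes $\sigma_\omega(1)$.

**Lemma 2** *Let the $\omega_e$ be independent with means $p_e$. Let $I_e$ be the probability that $e$ is pivotal, and $q_e$ the probability that it is inspected. Then $\sum_e p_eq_e\le n$. Moreover, for all real numbers $\lambda_e$,*
$$\sum_e\lambda_eI_e\le\frac12\Big(\sum_e\frac{\lambda_e^2q_e}{p_e(1-p_e)}\Big)^{1/2},\tag{1}$$
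*where the sums in (1) run over the edges with $0<p_e<1$.*

*Proof* Each edge is inspected at most once. Let $\chi_e$ be the sign in its queue entry if it is inspected, and 0 otherwise. The run does not depend on $\omega_e$ before that inspection, so $\chi_e$ does not depend on $\omega_e$.

It follows that $\sum_e p_eq_e$ is the expected number of inspected edges that are present. Each of them settles a new vertex, which proves the first claim.

Fix $e=(u,v)$ and all coordinates except $\omega_e$. Let $\omega^0$ and $\omega^1$ be the two completions. We claim that
$$\chi_e\big(\sigma_{\omega^1}(1)-\sigma_{\omega^0}(1)\big)=2\cdot\mathbf 1[e\text{ is pivotal}].\tag{2}$$
Both sides vanish unless $e$ is pivotal, so suppose it is. Then $e$ is inspected, since otherwise the two runs would coincide. Hence $\chi_e=\sigma_{\omega^1}(v)$.

An optimal path for vertex 1 in $\omega^1$ uses $e$, since otherwise it would also be optimal in $\omega^0$. Its suffix from $v$ is optimal for $v$. Therefore
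$$\chi_e=\sigma_{\omega^1}(v)=\sigma_{\omega^1}(1)=-\sigma_{\omega^0}(1),$$
which proves (2).

Put $Z_e=\chi_e(\omega_e-p_e)/(p_e(1-p_e))$. Averaging first over $\omega_e$ and using (2) gives
$$\mathbb E[\sigma_\omega(1)Z_e]=2I_e,\qquad \mathbb E[Z_e^2]=\frac{q_e}{p_e(1-p_e)}.$$

For $e\ne e'$, the product $Z_eZ_{e'}$ vanishes unless both edges are inspected. The variable $Z_e\chi_{e'}\mathbf 1[e\text{ is inspected before }e']$ does not depend on $\omega_{e'}$. Its product with $\omega_{e'}-p_{e'}$ therefore has mean zero. The same holds with the edges exchanged, so $\mathbb E[Z_eZ_{e'}]=0$.

Inequality (1) is now the Cauchy–Schwarz inequality for $\sigma_\omega(1)$ and $\sum_e\lambda_eZ_e$. □

**Theorem 1** *In both models of Definition 2, for any fixed positive real lengths and any fixed $a,b,\theta$, the expected number of crossings is $O(R)$. The implied constant is absolute.*

*Proof* Let $p_e(t)=\Pr[\tau_e\le t]$, and let $I_e(t)$ and $q_e(t)$ refer to these probabilities. Given $\tau_e=t$, the insertion of $e$ is a crossing with probability $I_e(t)$. So the expected number of crossings is
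$$\int_0^1\sum_e p_e'(t)I_e(t)\,dt.\tag{3}$$

*The i.i.d. model.* Here $p_e(t)=t$, so $\sum_e q_e(t)\le\min\{m,n/t\}$. By (1) with $\lambda_e=1$, the integrand is at most
$$\frac12\sqrt{\frac{\min\{m,n/t\}}{t(1-t)}}.$$
Put $t_0=\min\{1/2,n/m\}$. This expression is at most $\sqrt{m/t}$ on $(0,t_0]$, at most $\sqrt n/t$ on $[t_0,1/2]$, and at most $\sqrt{n/(1-t)}$ on $[1/2,1)$. The three integrals sum to $O(\sqrt n\ln(2+m/n))$.

*The smooth model.* Let $H=[\frac1{2m},1-\frac1{2m}]$. The times with $p_e(t)\notin H$ contribute at most $1/m$ per edge to (3). Put $\lambda_e(t)=p_e'(t)\mathbf 1[p_e(t)\in H]\le\phi$. By (1) and the concavity of the square root, the remaining contribution is at most
$$\frac12\Big(\sum_e\int_0^1\frac{\phi\,\lambda_e(t)\,dt}{p_e(t)(1-p_e(t))}\Big)^{1/2}
=\frac12\Big(\phi m\int_H\frac{dp}{p(1-p)}\Big)^{1/2}
\le\frac12\sqrt{2\phi m\ln(2m)}.\qquad\square$$

**Example 2** Perturbing the lengths instead would not give Theorem 1. Take a path $1=z_0,z_1,\dots,z_h$. Join $z_j$ to $a$ for even $j$ and to $b$ for odd $j$, with all lengths equal to 1. Insert the path first, and then the other edges in order of decreasing $j$. The nearer of $a$ and $b$ alternates at each of these insertions. This remains true if every length is changed by less than $1/3$.

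### 3.2 Incremental shortest path tree

In this section the insertion order is arbitrary. We assume that the lengths $w$ are positive integers and that shortest paths from 1 are unique at every stage. Let $U\ge2\max_e w(e)$ be an integer.

The *slack* of an edge $e=(u,v)$ present at stage $k$ is
$$r_k(e)=d_k(u)+w(e)-d_k(v)\in\{0,\dots,U\}.$$
We will bound the running time in terms of
$$\Phi=\sum_{k=1}^m\ \sum_{e\text{ present at stage }k-1}\big|\ln(1+r_k(e))-\ln(1+r_{k-1}(e))\big|.\tag{4}$$

The algorithm keeps a spanning tree $T$ directed away from 1, together with labels $D(v)$. Initially $T$ consists of the permanent edges and $D=d_0$. The current slack $r(e)=D(u)+w(e)-D(v)$ is computed on demand. Each present edge outside $T$ has a stored *estimate* $\ell(e)\ge1$.

An edge *crosses* a set $S$ if it is present, lies outside $T$, and has exactly one endpoint in $S$.

We use the two deterministic data structures in Table 1.

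**Table 1** Data structures

| Structure | Operations | Time per operation |
|---|---|---|
| Euler tour tree [18], stored in a balanced search tree | read a label, add a number to the labels of a subtree, test ancestry, move a subtree | $O(\log n)$ |
| Dynamic minimum spanning forest [19], starting with no edges | insert or delete a weighted undirected edge and report the change of the forest | $O(\log^4M)$ amortized |

The second structure holds the present edges without their directions. Parallel edges are handled by subdivision. Edges of $T$ have weight 0 and the others have weight $\ell(e)$, so the minimum spanning forest is $T$.

If we delete the tree edge entering a subtree $S$, its replacement is an edge of least estimate crossing $S$. Deleting that edge reveals the next one, and so on. Afterwards we reinsert everything. Thus *the edges crossing $S$ can be listed in order of estimate, in amortized time $\tilde O(1)$ each*.

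For an error parameter $0<\eta\le M^{-3}$ with $\log(1/\eta)=O(\log M)$, put
$$\Gamma=\lceil m+8mM\ln(1+U)\rceil,\qquad A=\Big\lceil4\ln\frac{m+2M\Gamma}{\eta}\Big\rceil.$$

**Algorithm 2** Insertion of an edge

```
 1: function pivot(e = (u, v))
 2:     replace the tree edge e' entering v by e;  ℓ(e') ← 1

 3: function insert(e* = (u*, v*))
 4:     if r(e*) ≥ 0 then ℓ(e*) ← max{1, r(e*)}; return
 5:     pivot(e*)
 6:     while r(e*) < 0 do
 7:         let S be the subtree of v*
 8:         ℓ* ← min{ℓ(e) : e crosses S}
 9:         Δ ← min{−r(e*), ⌈ℓ*/2⌉}
10:         draw an integer J ≥ 0 with Pr[J ≥ j] = 2^(−j)
11:         C ← {e : e crosses S and ℓ(e) ≤ 2^J · A · Δ}
12:         subtract Δ from all labels in S
13:         for each e ∈ C do ℓ(e) ← max{1, r(e)}
14:         for each e = (u, v) ∈ C do
15:             if r(e) = 0 and v is outside the current subtree of v*
16:                 then pivot(e)
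```

One iteration of the while loop is a *step*. The algorithm gives up if the insertions need more than $\Gamma$ steps in total.

The algorithm is well defined on every run, even without unique shortest paths. Tree edges other than $e^*$ have slack 0, and $r(e^*)\le0$ inside the loop. So labels increase strictly along $T$. A pivot edge $(u,v)$ has $D(v)>D(u)$, so $v$ is not an ancestor of $u$, and $T$ remains a tree.

In line 16 we have $u\in S$, so the subtree of $v^*$ only grows during an insertion. The minimum in line 8 exists because the permanent edge $(1,v^*)$ crosses $S$.

The *drift* of an edge $e\notin T$ is the sum of $\Delta$ over the executions of line 12 at which $e$ crossed $S$, counted since $\ell(e)$ was last assigned. A step *fails* if, at its end, some edge outside $T$ has drift at least $\ell(e)/2$. Drifts appear only in the analysis.

**Property 1** At the start and at the end of a step, every present edge $e\notin T$ satisfies:

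1. $r(e)\ge0$.
2. If the head of $e$ is outside the subtree of $v^*$, then $r(e)\ge1$.
3. Either $r(e)=0$ and $\ell(e)=1$, or $\ell(e)/2<r(e)<3\ell(e)/2$.

**Proposition 1** *Under the assumptions of this section, Property 1 holds as long as no step has failed. If the $k$-th insertion ends before any failure, then $D=d_k$, and $\ell(e)/2<r_k(e)<3\ell(e)/2$ for every present edge outside $T$.*

*Proof* We use induction over the run. At stage 0 there are no edges outside $T$.

*Start of an insertion.* All old edges outside $T$ have positive slack. Line 5 adds one edge to them, with slack 0, estimate 1 and head $v^*$. So Property 1 holds.

*A step.* Line 12 lowers by $\Delta$ the slacks of the edges leaving $S$ and raises by $\Delta$ those of the edges entering $S$. It changes no other slack.

By items 2 and 3, an edge $e$ leaving $S$ has $r(e)>\ell(e)/2\ge\ell^*/2$. Since $r(e)$ is an integer, $r(e)\ge\Delta$. This preserves item 1.

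Suppose that the slack of this edge becomes 0. It was positive before the step, and the drift was less than $\ell(e)/2$. So it was positive, and equal to $\ell(e)$, when the estimate was assigned. The drift is now at least $\ell(e)$. As the step does not fail, $e\in C$, and lines 14–16 bring its head into the subtree of $v^*$. Edges removed from $T$ by these pivots also have their heads there. This preserves item 2.

Let $r_0\ge0$ be the slack of an edge when its estimate was last assigned. Then $\ell(e)=\max\{1,r_0\}$ and $|r(e)-r_0|<\ell(e)/2$. This gives item 3.

*End of an insertion.* All slacks are nonnegative and all tree edges have slack 0, so $D=d_k$. An edge outside $T$ with slack 0 would give a second shortest path to its head. Hence the second alternative of item 3 holds. The same argument covers the return in line 4. □

**Proposition 2** *Under the assumptions of this section, with probability at least $1-\eta$ no step fails and the algorithm does not give up. The expected total time is $(m+\Phi)\log^{O(1)}(MU)$.*

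*Proof* **Number of steps.** Define the *gain* $\gamma$ of a step as the sum, over the edges crossing $S$, of the absolute change of $\ln(1+r(e))$ in line 12. It is determined before $J$ is drawn.

Suppose that no earlier step has failed. A crossing edge has $\Delta\le\ell(e)$, and its slack lies in $[0,5\ell(e)/2)$ both before and after line 12. Hence
$$\gamma\ge\sum_{e\text{ crosses }S}\frac{\Delta}{4\ell(e)}.\tag{5}$$

Since $S$ only grows during an insertion, an edge cannot leave $S$ in one step and enter $S$ in another step of that insertion. Each slack is therefore monotone during an insertion. In a complete run without failure, the gains thus sum to exactly $\Phi$.

In an arbitrary run, the gains up to and including the first failing step sum to at most $\Phi$. To see this, ignore the limit $\Gamma$. Replace $J$, in that step and all later ones, by a value so large that $C$ contains every crossing edge. The modified run has no failure, and it terminates because $\Delta\ge1$.

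A step that is not the last of its insertion has $\Delta\ge\ell^*/2$, so its gain is at least $1/8$. Therefore at most $m+8\Phi\le\Gamma$ steps occur up to and including the first failure. In particular, a run without failure does not give up.

**Probability of failure.** Given the past, a crossing edge satisfies
$$\min\Big\{1,\frac{A\Delta}{2\ell(e)}\Big\}\le\Pr[e\in C]\le\frac{A\Delta}{\ell(e)}.\tag{6}$$
So it is left out of $C$ with probability at most $\exp(-A\Delta/(2\ell(e)))$.

Consider the $i$-th assignment of an estimate in the run, and let $e$ be its edge. From then on, follow the quantity $\exp(A\cdot\mathrm{drift}(e)/(2\ell(e)))$, replacing it by 0 once $e$ is next included in $C$. This is a nonnegative supermartingale that starts at 1. By the maximal inequality, it reaches $e^{A/4}$ with probability at most $e^{-A/4}$.

Every failure causes such an event. There are at most $m+2M\Gamma$ assignments, so the probability of failure is at most $\eta$.

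**Time.** A step performs $O(1+|C|)$ data structure operations. By (5) and (6), the conditional expectation of $|C|$ is at most $4A\gamma$. The expected number of operations through the first failure is therefore $O(m+A\Phi)$.

Every run performs $O(M\Gamma)$ operations. The operations after a failure thus contribute $O(\eta M\Gamma)=O(\log(1+U))$ in expectation. □

### 3.3 Complete Pareto front algorithm

Section 3.2 needs unique shortest paths, but a complete description must preserve all ties. We break the ties by a small perturbation and recover them from the estimates.

Fix a constant $c>0$ and put
$$\eta=M^{-c-3},\qquad Q=\lceil(m+1)nM/\eta\rceil,\qquad B=4nQ,\qquad U=2(BnF+Q).$$
Give the permanent edges the length $f(e)=nF$.

**Algorithm 3** Complete description of all Pareto fronts

```
1: function fronts(N)
2:     sort E by nonincreasing capacity, breaking ties at random
3:     for each edge e of the extended network do
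4:         w(e) ← B·f(e) + π(e), with independent uniform π(e) ∈ {1, …, Q}
5:     initialize T and D with the permanent edges
6:     for k = 1, …, m do
7:         insert(e_k)
8:         for each e ∈ E whose estimate or membership in T has changed do
9:             mark e if e ∈ T or ℓ(e) < 2nQ; otherwise unmark e
10:        output the edges whose marks differ from those at stage k − 1
```

The marked edges entering each vertex are kept in a doubly linked list. For each memory cell of these lists and of the Euler tour tree, we record its successive values together with their stages. Any earlier state can then be read with logarithmic overhead. This is the fat node method of [20].

**Theorem 2** *On every network with lengths in $\{1,\dots,F\}$, Algorithm 3 returns a complete description with probability at least $1-m^{-c}$ over its own random choices. For every fixed digraph and every fixed choice of such lengths, its expected time is*
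$$\tilde O(m\sqrt n)\ \text{ in the i.i.d. model},\qquad \tilde O(m\sqrt{\phi m})\ \text{ in the }\phi\text{-smooth model}.$$

*Proof* **Uniqueness.** The perturbations along a simple path sum to at most $(n-1)Q<B$. So the $w$-shortest paths are the $f$-shortest paths of least total perturbation.

The isolation lemma [21] states that independent uniform weights from $\{1,\dots,Q\}$ give any fixed nonempty family of subsets of an $M$-element set a unique lightest member, with probability at least $1-M/Q$. Apply it to every stage and every target. For each fixed order, the assumptions of Section 3.2 hold with probability at least $1-\eta$.

By Proposition 2, with probability at least $1-2\eta\ge1-m^{-c}$ they hold and no step fails. Assume this event in the next part.

**Correctness.** The $f$-distance of $v$ in the extended network at stage $k$ is $\min\{\delta_k(v),nF\}$. By Proposition 1,
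$$D(v)=B\min\{\delta_k(v),nF\}+\varepsilon(v),\qquad 0\le\varepsilon(v)\le(n-1)Q.\tag{7}$$
Finite distances in $N_k$ are less than $nF$, so $\lfloor D(v)/B\rfloor$ determines $\delta_k(v)$.

Let $\bar r(e)$ be the slack of $e$ for the lengths $f$ in the extended network. An edge of $N_k$ is tight exactly when $\bar r(e)=0$. Indeed, if its tail is reachable in $N_k$, the permanent edges affect neither endpoint. Otherwise $\bar r(e)\ge f(e)>0$.

By (7), $|r_k(e)-B\bar r(e)|\le nQ$. So a tight edge has $r_k(e)\le nQ$, and any other edge of $N_k$ has $r_k(e)\ge3nQ$. In particular, the edges of $N_k$ in $T$ are tight.

For an edge outside $T$, Proposition 1 gives $2r_k(e)/3<\ell(e)<2r_k(e)$. Such an edge is therefore tight exactly when $\ell(e)<2nQ$. Hence the marked edges are those of $\widehat N_k$. Line 10 produces the change list, and the recorded states answer the queries of Definition 4.

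**Complexity.** Fix the perturbation, which is independent of the order. For integers $r,r'\in[0,U]$,
$$|\ln(1+r)-\ln(1+r')|=\sum_{j=0}^{U-1}\ln\frac{j+2}{j+1}\cdot\mathbf 1[\text{exactly one of }r,r'\text{ exceeds }j].$$
For $e=(u,v)$, the inequality $r_k(e)>j$ means $d_k(u)-d_k(v)>j-w(e)$. By Theorem 1, its truth value changes $O(R)$ times in expectation. The logarithms in the sum add up to $\ln(1+U)$. Summing over the edges gives
$$\mathbb E[\Phi]=O(MR\ln(1+U)).$$

By Proposition 2, the runs with unique shortest paths contribute expected time $\tilde O(m+\mathbb E[\Phi])=\tilde O(mR)$. The other runs contribute $\tilde O(\eta M\Gamma)=\tilde O(1)$. Marking and recording add only polylogarithmic factors. □

Apart from the initial sorting, the algorithm does not need an edge before that edge is inserted. This gives an online result.

**Corollary 1** *Let the edges of any digraph with lengths in $\{1,\dots,F\}$ arrive in uniformly random order, with $n$, $m\ge n-1$ and $F$ known in advance. Exact distances from a source can be maintained in expected total time $\tilde O(m\sqrt n)$, with query time $\tilde O(1)$. All answers are correct with probability at least $1-m^{-c}$.*

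### 3.4 Lower bounds

The first bound is unconditional and concerns the size of the change list.

**Theorem 3** *For all sufficiently large $n$, there are networks with $O(n)$ vertices and lengths in $\{1,2\}$ with the following properties.*

1. *For $n\le m\le n^2$, there are $O(m)$ edges, the capacities are i.i.d. uniform, and the change list has expected size $\Omega(m\sqrt{n/\log n})$. Some vertex $a$ has $\mathbb E[K_a]=\Omega(n/\log n)$.*
2. *For $2\le\phi\le n$, there are $O(n)$ edges, the capacities are $\phi$-smooth, and the change list has expected size $\Omega(n\sqrt{\phi n})$.*

*Proof* A *cell* joins two vertices by one *fast* edge and by $\beta$ internally disjoint two-edge paths. All its edges have length 1. Take two chains of $h$ cells, one from 1 to $a$ and one from 1 to $b$.

Add sets $X$ and $Y$ of $q$ vertices each. For all $u\in X$ and $v\in Y$, add edges $(a,u)$ and $(u,v)$ of length 1, and $(b,v)$ of length 2. When these three edges are present and $a,b$ are reachable, $(u,v)$ is tight exactly when $\delta(a)\le\delta(b)$.

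*Part 1.* Take $h=\lceil n/\ln n\rceil$, $\beta=\lceil4\ln(4h)\rceil$ and $q=\lceil\sqrt m\rceil$. With probability at least $1-2h(3/4)^\beta\ge1/2$, every cell has a complete two-edge path by time $1/2$. Condition on this event.

From then on, the length of a chain is $2h$ minus its number of present fast edges. Each later fast edge of the first chain lowers $\delta(a)$, which proves the claim on $K_a$.

On average, $q^2/8$ pairs $(u,v)$ have their three edges by time $1/2$. All these edges $(u,v)$ cease to be tight whenever the chains have equal length and a fast edge of the second chain arrives. The expected number of such arrivals after time $1/2$ is
$$h\int_{1/2}^1\Pr[\mathrm{Bin}(h,t)=\mathrm{Bin}(h-1,t)]\,dt,\tag{8}$$
where the two binomial variables are independent.

By Chebyshev's inequality, $\mathrm{Bin}(h-1,t)$ has mass at least $3/4$ on at most $3\sqrt h$ integers. By Cauchy–Schwarz, two independent copies of it agree with probability at least $3/(16\sqrt h)$. The probability in (8) is at least $1-t$ times this, so (8) is $\Omega(\sqrt h)$.

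The fast edges are independent of all other edges. The expected number of changes is therefore $\Omega(q^2\sqrt h)$.

*Part 2.* Take $\beta=1$, $q=\lceil\sqrt n\rceil$, $s=\lfloor\phi/2\rfloor$ and $h=s\lceil n/s\rceil$. All edges except the fast ones arrive uniformly in $[0,1/2]$. Divide $[1/2,1]$ into $s$ equal intervals. In each interval, let $h/s$ fast edges of each chain arrive uniformly.

All densities are at most $\phi$, and the chains have equal length at the start of each interval. The computation above, applied in each interval, gives $\Omega(q^2s\sqrt{h/s})=\Omega(n\sqrt{\phi n})$ changes. □

Theorem 3 does not apply to an algorithm that returns only objective values. For that task we use the *$k$-Cycle hypothesis* (see [7]) in its randomized form. It says that for every $\varepsilon>0$ there is a constant $k$ such that no bounded-error algorithm detects a $k$-cycle in an $m$-edge digraph in time $O(m^{2-\varepsilon})$.

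**Theorem 4** *Assume the $k$-Cycle hypothesis, and let $\varepsilon>0$. Consider arbitrary digraphs with $m$ edges, lengths in $\{1,\dots,m\}$ and i.i.d. uniform capacities. No algorithm lists the values of all classes of a given target with probability at least $3/4$ in expected time $O(m^{4/3-\varepsilon})$.*

*Proof* Suppose that such an algorithm exists, with $\varepsilon\le1/3$. We follow the reduction of [7] and replace its prescribed insertion order by concentration.

Take a digraph with $m$ edges and no isolated vertices, and fix $k$. Color its vertices at random with $0,\dots,k-1$, as in [22]. Keep the edges from color $i$ to color $i+1\bmod k$. Split each vertex $v$ of color 0 into $v$, which keeps the outgoing edges, and $v'$, which keeps the entering edges.

In this layered graph, every path from a vertex of color 0 to a primed vertex has $k$ edges. A path from $v$ to $v'$ gives a $k$-cycle, and a given $k$-cycle yields such a path with probability at least $k^{-k}$. So it suffices to decide, for $O_k(1)$ colorings, whether some $v$ reaches $v'$.

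Divide the vertices of color 0 into $O(m^{2/3})$ groups of size $s=\lceil m^{1/3}\rceil$, padding with isolated vertices. We build one network for each group $v_1,\dots,v_s$.

A *link* of length $\lambda\ge2$ consists of $\Theta(\log m)$ internally disjoint two-edge paths, with edge lengths 1 and $\lambda-1$. We will use $\tilde O(m)$ links. With a suitable constant, all of them have a complete path by time $1/2$ with probability $1-o(1)$.

Replace each edge of the layered graph by a link of length 2. Put
$$h=4s\lceil8s\ln m\rceil,\qquad t_j=\frac12+\frac j{2s},\qquad \mu_j=2h-h\Big(t_j-\frac1{4s}\Big)\qquad(1\le j\le s).$$
Each $\mu_j$ is a positive integer.

Add vertices $z_0,\dots,z_s$, where $z_0$ is the source. Join $z_{i-1}$ to $z_i$ by a *block* of $h$ cells in series. Each cell is a fast edge of length 1 in parallel with a link of length 2. Join $z_i$ to $v_i$ by a link of length $2+\sum_{i'>i}\mu_{i'}$.

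If the blocks currently have lengths $L_1,\dots,L_s$, the distance to $v_i$ is a constant plus
$$\sum_{i'\le i}(L_{i'}-\mu_{i'}).$$
At time $t_j$, the variable $L_i$ is distributed as $2h-\mathrm{Bin}(h,t_j)$. The mean of $L_i-\mu_i$ is at most $-h/(4s)$ for $i\le j$, and at least $h/(4s)$ for $i>j$. By Hoeffding's inequality, it has the strict sign of its mean except with probability $e^{-h/(8s^2)}\le m^{-4}$.

Thus, with probability $1-o(1)$, for every $j$ the vertex $v_j$ is the unique nearest of $v_1,\dots,v_s$ at time $t_j$. Call its distance $\rho_j$.

Attach a reversed copy of this construction from $v'_1,\dots,v'_s$ to the target, and define $\rho'_j$ likewise. With probability $1-o(1)$, for all $j$ the distance to the target at time $t_j$ equals $\rho_j+2k+\rho'_j$ exactly when $v_j$ reaches $v'_j$.

The network has $\tilde O(m+s^3)=\tilde O(m)$ edges, and no length exceeds its number of edges. The reduction draws the capacities itself, so it can compute all $\rho_j$ and $\rho'_j$ in time $\tilde O(m)$. The distance at time $t_j$ is the least length of a class with capacity at least $1-t_j$, so it can be read from the algorithm's output.

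Taking the majority of $O(\log m)$ independent trials decides each group with high probability. The expected total time is $\tilde O(m^{2/3}\cdot m^{4/3-\varepsilon})$. By Markov's inequality, we obtain a bounded-error algorithm with time $O(m^{2-\varepsilon/2})$ for every fixed $k$. This contradicts the hypothesis. □

If capacities can be prescribed, each block can be a single fast edge beside a link of length 3, with $\mu_i=2$. The links are inserted first, and then the fast edges in order. One group then holds all vertices of color 0, and the argument gives the worst-case bound $m^{2-o(1)}$ of [7].

## 4 Conclusion

For arbitrary digraphs with positive integer lengths and i.i.d. capacities, all Pareto optimal paths from one source can be described exactly, with high probability, in expected time $\tilde O(m\sqrt n)$. For $\phi$-smooth capacities the bound is $\tilde O(m\sqrt{\phi m})$. The fronts themselves may be large. The saving comes from the fact that comparisons between distances rarely change their outcome.

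For algorithms that output the change list, the first bound is optimal up to polylogarithmic factors at every density. The second is optimal in the same sense for sparse networks with $2\le\phi\le n$.

Two questions remain open. For the objective values of a single target in sparse networks with i.i.d. capacities, the exponent lies between the conditional $4/3$ and $3/2$. Also, Theorem 1 holds for real lengths, but our running time depends on $\log F$, and we do not know whether this dependence can be removed.
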